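\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\st}{\text{s.t.}}

\begin{document}

\title{Reconstruction of Binary Signals from Low Frequencies: A Proof by Taking Reciprocals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The recovery of a periodic binary signal from its lowest Fourier coefficients is revisited. Mao proved that a binary signal with $2d$ jumps is determined, among all signals with values in $[0,1]$, by its coefficients of order at most $d$, and that no lower cutoff suffices. We obtain both statements from one product of sines. That this product certifies uniqueness is classical. We observe that its reciprocal on the sampling grid contains no frequency below $d$, so that adding a small multiple of the reciprocal to the signal gives a second solution for every lower cutoff. The proof uses no duality theorem, no counting of zeros and no linear system.
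\end{abstract}

\section{Introduction}

This paper concerns binary signals, such as bar codes, that are observed through a low-pass filter. To make the reconstruction a convex problem, one replaces the constraint $u(x)\in\{0,1\}$ by $0\leq u(x)\leq 1$. The main theorem of Mao \cite[Theorem II.5]{Mao} gives the exact bandwidth at which this relaxation recovers a one-dimensional signal.

The theorem has two halves, recovery and optimality. The first calls for a low-pass signal with prescribed signs, and the second for a high-pass signal with the same signs. In the proofs known to us, the second signal needs its own argument, either for its existence or for its signs. Here we show that it can be taken to be the reciprocal of the first.

\subsection{Main results}

Let $u_0$ be a periodic binary signal of length $N$, and let $a_k(u)$ denote the Fourier coefficients of $u$. For an integer cutoff $m\geq 0$, the relaxed problem is
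\be\label{P}
\text{find } u\quad\st\quad 0\leq u\leq 1,\quad a_k(u)=a_k(u_0)\ \ (|k|\leq m).
\ee
Suppose that $u_0$ has $2d$ jumps. Let $v$ be the product of $2d$ sines, one vanishing at the midpoint of each jump.
\begin{itemize}
\item The signal $v$ contains only frequencies $|k|\leq d$, and the signal $1/v$ contains no frequency $|k|<d$. See lemma \ref{reciprocal}.
\item If $m\geq d$, summing against $v$ shows that $u_0$ is the only solution of \eqref{P}. If $m<d$, then $u_0+\varepsilon/v$ is another solution. This is Mao's theorem; see theorem \ref{main}. The length $N$ may be even or odd, and the second solution differs from $u_0$ at every sample.
\end{itemize}

\subsection{Related works}\label{related}

Mao \cite{Mao} first uses the Gordan--Stiemke theorem of the alternative to show that recovery is equivalent to the existence of a band-limited signal with prescribed signs. He constructs this signal as a polynomial with zeros at the midpoints of the jumps; up to a constant it is our $v$. For optimality he bounds the number of zeros of a trigonometric polynomial of lower degree, and the nontrivial direction of the theorem of the alternative then supplies a second solution. His paper also treats images, random signals and algorithms, which we do not consider.

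For the recovery half, duality is known to be unnecessary. Summing against a product of sines is the classical proof of the Sturm--Hurwitz theorem \cite[Part II, Problem 141]{PS}, recalled in \cite[Section 2]{Musin}, and the same reasoning gives uniqueness in Markov's moment problem \cite{KN}. We use that argument as it stands and claim no novelty for it. A complex-analytic treatment of unions of arcs is given in \cite{Courtney}. Reconstruction under the unrelaxed binary constraint is a different question, studied in \cite{LM}.

The optimality half is a discrete converse of the Sturm--Hurwitz theorem; see \cite{Musin,Tabachnikov} for continuous converses. The simplest earlier proof that we know comes from the theory of Chebyshev systems. One assigns an unknown weight to each of the $2d$ intervals and takes a nonzero solution of the $2d-1$ real moment equations. One must then prove that the weights alternate in sign. In \cite[Theorems 2 and 3]{Musin}, where the proof is credited to Konyagin, this is done by a further application of the direct theorem. In the discrete setting of \cite[Lemmas 2.1--2.3]{GIT} it is done by interpolation and counting zeros. Our simplification is to remove this second construction. There is nothing to solve, and there are no new signs to determine, because a number and its reciprocal have the same sign.

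The step that takes its place is a factorization of $Z^N+1$, which has two familiar relatives. One is the pairing of the generator and check polynomials of a cyclic code \cite[Chapter 7]{MS}. The other is the observation of Gantmacher and Krein that multiplication by $(-1)^x$ exchanges sign changes and sign repetitions; see \cite[Lemma 1.11]{Karp} and section \ref{discussion}. We have not seen the reciprocal used for the present problem.

\subsection{Notations and conventions}

Signals are real functions on $\{1,\ldots,N\}$, extended periodically, so that $u(0)=u(N)$. We abbreviate $z=e^{2\pi ix/N}$ and put
\[
a_k(u)=\sum_{x=1}^N u(x)z^{-k}.
\]
Thus $z^N=1$ at every sample, and $\sum_x z^j=0$ for $0<j<N$. The capital letter $Z$ is an indeterminate.

The set of \emph{jumps} of a binary signal $u_0$ is
\[
T=\left\{s-\tfrac12:\ 1\leq s\leq N,\ u_0(s)\neq u_0(s-1)\right\}.
\]
By periodicity its size is an even number $2d$. For $d\geq1$ this means that $u_0$ consists of $2d$ cyclic intervals of ones and zeros, which is the hypothesis in \cite{Mao}. We say that $u_0$ is \emph{recovered} if it is the only solution of the relaxed problem.

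\subsection{Contents}

Section \ref{theory} states the lemma and the theorem and discusses their scope. Section \ref{conclusion} concludes. The proofs are collected in the Appendix and rely on none of the works cited above.

\section{Theory}\label{theory}

\subsection{A low-pass signal with a high-pass reciprocal}

A perturbation that keeps $u_0$ inside the box $0\leq u\leq1$ can only raise the zeros and lower the ones. The relevant sign pattern is therefore $(-1)^{u_0(x)}$, and it is realized by
\be\label{v}
v(x)=(-1)^{u_0(0)}\prod_{t\in T}\sin\frac{\pi(t-x)}{N}.
\ee

\begin{lemma}\label{reciprocal}
For $x=1,\ldots,N$, the number $v(x)$ is nonzero and has the sign $(-1)^{u_0(x)}$. Moreover,
\be\label{pq}
v(x)=z^{-d}p(z),\qquad 1/v(x)=z^{d}q(z),
\ee
where $p$ and $q$ are polynomials of degrees $2d$ and $N-2d$.
\end{lemma}

The reason for the second formula is that the jumps are half-integers. They correspond to roots of $Z^N+1$, and this polynomial has the constant value $2$ on the grid.

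\subsection{Reconstruction from the low frequencies}

According to \eqref{pq}, the frequencies of $v$ lie in $[-d,d]$ and those of $1/v$ lie in $[d,N-d]$. The first fact gives recovery and the second gives optimality.

\begin{theorem}[Mao]\label{main}
A binary signal $u_0$ with exactly $2d$ jumps is the unique solution of \eqref{P} if and only if $m\geq d$. When $m<d$, the signal $u_0+\varepsilon/v$ is also a solution for every $0<\varepsilon<\min_x|v(x)|$.
\end{theorem}

For example, let $N=4$ and $u_0=(1,0,0,0)$, so that $d=1$. Then
\[
1/v=2\sqrt2\,\bigl(-1-\sqrt2,\ 1,\ \sqrt2-1,\ 1\bigr).
\]
This perturbation lowers the first sample and raises the other three. Its sum is zero, so it is invisible at the cutoff $m=0$.

\subsection{Discussions and generalizations}\label{discussion}

The roots of $q$ correspond to the midpoints at which $u_0$ does \emph{not} jump. For even $N$, it follows that $1/v$ is a constant times $(-1)^x$ times the product of sines over these midpoints. This is the link with the observation of Gantmacher and Krein. The argument depends on the equally spaced grid, which is the setting of Mao's theorem; the longer arguments in section \ref{related} apply to general Chebyshev systems.

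In \cite{Mao}, optimality is worded as the impossibility of reconstruction when less is known. What is proved there is failure at every lower cutoff, as in theorem \ref{main}, and hence for every subset of the frequencies $|k|<d$. One could also ask about deleting frequencies from the interior of the band. For an individual signal this may do no harm. If the $2d$ intervals have equal length and $t\in T$, then one of $\pm\sin(2\pi d(x-t)/N)$ can replace $v$ in the recovery argument, so $a_{\pm d}$ alone suffice. For the class of all signals with $2d$ jumps, however, no frequency can be spared. We record this for completeness, taking $N$ even as in \cite{Mao}. It plays no part in the proof of theorem \ref{main}.

\begin{proposition}\label{holes}
Let $N$ be even and $0\leq\ell\leq d<N/2$. Some binary signal with exactly $2d$ jumps is not recovered from the coefficients $a_k$ with $|k|\leq d$, $|k|\neq\ell$.
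\end{proposition}

\section{Conclusion}\label{conclusion}

The product of sines that certifies recovery at the cutoff $d$ also shows that this cutoff cannot be lowered. Beyond the classical uniqueness argument, the whole of Mao's theorem needs only the fact that $p$ divides $Z^N+1$. Is there a natural class of two-dimensional shapes whose certificates have high-pass reciprocals? For such shapes, a certificate would again bound the required bandwidth from both sides.

\appendix[Proofs]

\begin{lemma*}\textbf{\emph{\ref{reciprocal}.}}
For $x=1,\ldots,N$, the number $v(x)$ is nonzero and has the sign $(-1)^{u_0(x)}$. Moreover,
\[
v(x)=z^{-d}p(z),\qquad 1/v(x)=z^{d}q(z),
\]
where $p$ and $q$ are polynomials of degrees $2d$ and $N-2d$.
\end{lemma*}
\begin{proof}
Since $0<|t-x|<N$, each sine in \eqref{v} has the sign of $t-x$. There is thus one negative sine for each jump between $0$ and $x$, which gives the sign of $v(x)$. By Euler's formula,
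\[
\sin\frac{\pi(t-x)}{N}=\frac i2\,e^{-\pi it/N}\,e^{-\pi ix/N}\bigl(z-e^{2\pi it/N}\bigr).
\]
Hence $v(x)=z^{-d}p(z)$, where $p(Z)$ is a nonzero constant times $\prod_{t\in T}(Z-e^{2\pi it/N})$. As the $t$ are half-integers in $(0,N)$, the roots of $p$ are distinct roots of $Z^N+1$. So $Z^N+1=2p(Z)q(Z)$ for a polynomial $q$ of degree $N-2d$, and $z^N=1$ gives $p(z)q(z)=1$.
\end{proof}

\begin{theorem*}\textbf{\emph{\ref{main}.}}
A binary signal $u_0$ with exactly $2d$ jumps is the unique solution of \eqref{P} if and only if $m\geq d$. When $m<d$, the signal $u_0+\varepsilon/v$ is also a solution for every $0<\varepsilon<\min_x|v(x)|$.
\end{theorem*}
\begin{proof}
Let $m\geq d$ and let $u$ solve \eqref{P}. Then
\[
\sum_x|v(x)|\,|u(x)-u_0(x)|=\sum_x v(x)\bigl(u(x)-u_0(x)\bigr)=0.
\]
The first equality follows from the signs of $v$ and $0\leq u\leq 1$. The second holds because $v$ is a linear combination of $z^{-d},\ldots,z^d$. Thus $u=u_0$.

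Let $m<d$. For $|k|\leq m$, all exponents in $z^{d-k}q(z)$ lie strictly between $0$ and $N$, so
\[
a_k(1/v)=\sum_x z^{d-k}q(z)=0.
\]
Since $\varepsilon/v$ has the sign $(-1)^{u_0}$ and modulus less than $1$, we have $0<u_0+\varepsilon/v<1$. This is a second solution.
\end{proof}

This completes the proof of Mao's theorem. The remaining proof concerns only the supplement in section \ref{discussion}.

\begin{proposition*}\textbf{\emph{\ref{holes}.}}
Let $N$ be even and $0\leq\ell\leq d<N/2$. Some binary signal with exactly $2d$ jumps is not recovered from the coefficients $a_k$ with $|k|\leq d$, $|k|\neq\ell$.
\end{proposition*}
\begin{proof}
Put $c(x)=\cos(2\pi\ell x/N)$ and $w_\lambda(x)=c(x)+\lambda(-1)^x$. Each $w_\lambda$ is a nonzero signal whose measured coefficients vanish. Call a binary signal $u$ \emph{compatible} with $w_\lambda$ if $(-1)^{u}w_\lambda\geq0$ at every sample. Such a $u$ is not recovered, since $u+\varepsilon w_\lambda$ lies in the box for small $\varepsilon>0$.

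Start with any $u$ compatible with $w_0=c$. A jump between $x-1$ and $x$ forces a zero of $c$ in the real interval $[x-1,x]$, and $c$ has $2\ell$ zeros per period. No zero serves two jumps: if $c(x)=0$ at an integer $x$, then $c(x-1)=-c(x+1)\neq0$, so $u(x-1)\neq u(x+1)$. Hence $u$ has at most $2\ell\leq 2d$ jumps.

Each sample with $(-1)^{u(x)}\neq(-1)^x$ satisfies $w_\lambda(x)=0$ at $\lambda=|c(x)|$. Let $\lambda$ increase from $0$ and flip each such sample at that moment, one at a time in case of ties. Since $(-1)^xw_\lambda(x)$ increases with $\lambda$, the current signal is always compatible with the current $w_\lambda$. The final signal alternates and has $N>2d$ jumps. A flip changes the number of jumps by $0$ or $\pm2$, so one of these signals has exactly $2d$.
\end{proof}

\end{document}
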